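# How long must a blind master play?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A master plays a repeated symmetric game with $m$ actions on behalf of $n$ players, against one independent player. He observes only actions, and the payoffs, which lie in $[0,1]$, are chosen after all $T$ rounds. Azar, Feige, Feldman and Tennenholtz [AAMAS 2012] showed that he can keep each of his players within $\sqrt{m^{n+1}/T}$ of the independent player, per round and in expectation. We study how far this guarantee can be improved as $m\to\infty$.

For every fixed $n$ it is optimal up to a constant factor whenever it is nontrivial. At shorter horizons the optimal loss is a staircase: for $0\le k<n$ it tends to exactly $1-k/n$ when $m^{k+1}\ll T\ll m^{k+2}$. For growing coalitions much more is possible. If $n/m\to\lambda\in(0,\infty)$, vanishing loss has a sharp threshold at $\ln T\sim h(\lambda)m$, where $h(\lambda)$ is the entropy of the Poisson distribution with mean $\lambda$. If $n/m\to\infty$, the optimal loss after $\rho^m$ rounds, for fixed $\rho>1$, is asymptotically between $1/(\rho+1)$ and $1/(\rho-1)$, however large the coalition is. All our lower bounds hold against uniformly random play.

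**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Economics, Theory

**Keywords:** Symmetric games, repeated games, lower bounds, calibration

## 1. INTRODUCTION

A representative may have to act for several clients long before anyone knows how their actions will be rewarded. If the rewards treat all participants alike, he can still promise that in the long run no client will fall behind an outside competitor. The value of this promise depends on how long the clients have to wait.

Azar, Feige, Feldman and Tennenholtz [2] formalized this situation as the *oblivious* repeated master game. A master $M$ controls $n$ *members* in a symmetric game with $n+1$ players and $m$ actions. The remaining, independent player $I$ chooses the payoffs after $T$ rounds have been played. The *loss* of a member is her expected shortfall relative to $I$, per round. Theorem 8 of [2] bounds it by $\sqrt{m^{n+1}/T}$.

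This bound says nothing before round $m^{n+1}$, and it is not evident that such a delay is needed. The master imitates only one player, whose behavior is described by $m$ frequencies. Moreover, he can use later rounds to correct earlier imbalances.

We first consider fixed $n$ and large $m$. We show that the delay is needed, and that the bound of [2] has the right order from then on. We also determine what can be promised earlier. For $0\le k<n$, the optimal loss tends to $1-k/n$ throughout the range $m^{k+1}\ll T\ll m^{k+2}$. Thus each factor of $m$ in the horizon lets the master protect exactly one more member.

In the second part of the paper both $n$ and $m$ tend to infinity. There are three regimes.

1. If $n/m\to0$ and $T=(m/n)^{\alpha n}$ for fixed $\alpha\ge 0$, the optimal loss tends to $\max\{0,1-\alpha\}$.
2. If $n/m\to\lambda\in(0,\infty)$ and $T=e^{Rm}$, the optimal loss vanishes when $R$ exceeds the Poisson entropy $h(\lambda)$. It stays bounded away from zero when $R<h(\lambda)$.
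3. If $n/m\to\infty$ and $T=\rho^m$ for fixed $\rho>1$, the optimal loss is asymptotically between $1/(\rho+1)$ and $1/(\rho-1)$.

For example, when $n=m$ the critical horizon is about $3.69^m$, whereas the bound of [2] requires $m^{m+1}$ rounds. A symmetric game of this size has $4^{m+o(m)}$ free payoff entries. So the master becomes safe while all but an exponentially small fraction of the entries are still unvisited.

**Related work.** Feldman, Kalai and Tennenholtz [6] introduced the oblivious setting for two players, which is the case $n=1$. Ablin and Cohen [1] extended it to two-player Markov games and gave a matching lower bound, so the rate $m/\sqrt T$ for $n=1$ is not new. For $n\ge2$ we know of no earlier improvement of the bound in [2], and of no lower bound that grows with the coalition. Blum and Dutz [3] study play without payoffs against behaviorally biased opponents. Ge, Wang, Li and Jin [8] study a single learner who seeks an equal share against many opponents.

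Our strategies for growing coalitions use the tree forecaster of Peng [10] and of Fishelson, Golowich, Mohri and Schneider [7], which is closely related to the swap regret algorithms of [5, 11]. Lemma 6 adapts their analysis. Lemma 8 uses the chain rule in the manner of correlation rounding [12], and the quantity it bounds comes from the Stein–Chen characterization of the Poisson distribution [4].

## 2. SOME NOTIONS OF LOSS

A *profile* $x$ is a multiset of $n$ actions from $[m]$, written as a vector of counts. If the members play $x$ and $I$ plays $b$, the *outcome* is $s=x+e_b$. A symmetric game $u$ pays $u(a,s)\in[0,1]$ to every player who uses action $a$ in outcome $s$. Payoffs at different outcomes can be chosen separately.

In round $t$, the master chooses an action $a_{i,t}$ for each member $i$, and $I$ simultaneously chooses $b_t$. Both know $T$, see all past actions, and may randomize privately. Write $x_t$ and $s_t$ for the profile and the outcome.

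**DEFINITION 1.** *The optimal loss is*
$$L(n,m,T)=\inf_M\ \sup_I\ \max_i\ \mathbf E\Big[\max_u\frac1T\sum_{t=1}^T\big(u(b_t,s_t)-u(a_{i,t},s_t)\big)\Big].$$

The proof of Theorem 8 in [2] gives
$$L(n,m,T)\le\sqrt{m^{n+1}/T}.\tag{1}$$
Restarting every $T$ rounds shows that $L(n,m,jT)\le L(n,m,T)$ for all integers $j\ge1$.

The average loss of the members in one round is
$$\ell_u(x,b)=u(b,s)-\sum_a\frac{x_a}{n}u(a,s)=\frac{n+1}{n}\big(u(b,s)-\bar u(s)\big)\in[-1,1],\tag{2}$$
where $s=x+e_b$ and $\bar u(s)=\sum_a s_a u(a,s)/(n+1)$. Put
$$\Lambda=\max_u\frac1T\sum_t\ell_u(x_t,b_t)\ge0.$$
In all lower bounds, the $b_t$ are independent and uniform, and we bound $\mathbf E\Lambda$ from below for every strategy of $M$. This also bounds $L$. By averaging, we may assume there that $M$ is deterministic.

We will also use a one-shot notion. For a distribution $\pi$ over profiles and a distribution $p$ over actions, let
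$$\Delta(\pi,p)=\max_u\ \mathbf E_{x\sim\pi,\,b\sim p}\,\ell_u(x,b).$$
We write $\Delta(\pi)$ when $p$ is uniform. Changing $\pi$ or $p$ by $\epsilon$ in total variation distance (TV) changes $\Delta$ by at most $2\epsilon$. If the members draw their actions independently from $p$, then $\Delta(\pi,p)=0$ by symmetry.

Entropy $H$ and divergence KL use natural logarithms. We use the following consequence of Hoeffding's lemma. Suppose that $Q$ martingales $Y^1,\dots,Y^Q$ start at zero and that, given the past, each increment lies in an interval of length 2. Then
$$\mathbf E\max_j Y^j_T\le\sqrt{2T\ln Q}.\tag{3}$$

## 3. SAFETY GUARANTEES FOR COALITIONS OF FIXED SIZE

### 3.1 Small sets of outcomes

We first show that $I$ can exploit any play that is confined to few outcomes. The game is built by a degeneracy ordering.

**LEMMA 2.** *Let $0\le k<n$ and $D\ge1$, and let $\mathcal F$ be a set of fewer than $D^{k+2}/(k+2)!$ outcomes. There is a game $u$ such that, for every profile $x$, at most $D+3n+2$ actions $b$ satisfy both $x+e_b\in\mathcal F$ and $\ell_u(x,b)<1-k/n$.*

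PROOF. Let $\mathcal G\subseteq\mathcal F$ be nonempty. Call a profile $x$ *rich* if $x+e_b\in\mathcal G$ for at least $D+2n+2$ actions $b$. Call $a$ a *pivot* of $s\in\mathcal G$ if $s_a=1$ and $s-e_a$ is rich.

We claim that some $s\in\mathcal G$ has at most $k+1$ pivots. Otherwise, start from any $s^0\in\mathcal G$ and make $k+2$ replacements. In each, remove the smallest pivot that was not inserted earlier. Then insert an action that keeps the outcome in $\mathcal G$, does not occur in $s^0$, and was not inserted earlier. There are at least $D$ choices each time. The final outcome determines the set of inserted actions. Hence $|\mathcal G|\ge D^{k+2}/(k+2)!$, a contradiction.

Starting with $\mathcal G=\mathcal F$, repeatedly delete an outcome $s$ with at most $k+1$ pivots. Set $u(a,s)=1$ if $a$ is a pivot of $s$ when it is deleted. All other payoffs are 0.

If $u(b,x+e_b)=1$, then at most $k$ members are paid, so $\ell_u(x,b)\ge1-k/n$. For any other $b$ with $x+e_b\in\mathcal F$, either $x_b>0$, or $x+e_b$ was deleted at a time when $x$ was not rich. These cases account for at most $n$ and $D+2n+2$ actions, respectively. □

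### 3.2 The staircase

**THEOREM 3.** *Fix integers $0\le k<n$. If $m\to\infty$, $T/m^{k+1}\to\infty$ and $T/m^{k+2}\to0$, then $L(n,m,T)\to1-k/n$.*

PROOF. For the upper bound, $M$ selects $k$ members at random, and the others always play action 1. The selected members and $I$ then play a symmetric game, to which (1) applies. Every member has loss at most $1-k/n+\sqrt{m^{k+1}/T}$.

For the lower bound, fix $\gamma\in(0,1)$. Let $\mathcal H$ be the set of profiles played more than $\gamma m$ times, and let
$$\mathcal F(\mathcal H)=\{x+e_b:x\in\mathcal H,\ b\in[m]\}.$$
We define the game separately inside and outside this set.

*Outcomes inside.* Consider any fixed set $\mathcal H'$ of at most $T/(\gamma m)$ profiles. Since $|\mathcal F(\mathcal H')|\le T/\gamma=o(m^{k+2})$, Lemma 2 with $D=\gamma m$ supplies a game $u$ for it. Call round $t$ *bad* for $\mathcal H'$ if $s_t\in\mathcal F(\mathcal H')$ and $\ell_u(x_t,b_t)<1-k/n$. Given the past, this has probability at most $\gamma+o(1)$.

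There are at most $(m^n+1)^{T/(\gamma m)}=e^{o(T)}$ such sets, and $\mathcal H$ is one of them. By (3), the expected number of rounds that are bad for $\mathcal H$ is at most $(\gamma+o(1))T$. On $\mathcal F(\mathcal H)$ we use the game supplied for $\mathcal H$.

*Outcomes outside.* We show that these seldom recur. Generate the play of $I$ by giving each profile an independent list of uniform actions. The $j$th use of a profile is answered by the $j$th entry of its list. This does not change the distribution of the play. Call the first $\lfloor\gamma m\rfloor$ entries of a list *early*, and let $\mathcal E$ be the set of outcomes $x+e_b$ such that $b$ is an early entry for $x$.

Suppose that $x+e_b\in\mathcal E$. Then either $b$ is an early entry for $x$, or some $a\ne b$ with $x_a>0$ is an early entry for $x+e_b-e_a$. For fixed $x$ and $a$, the latter events concern different lists as $b$ varies. They are therefore independent, and each has probability at most $\gamma$. Apply Hoeffding's inequality and a union bound over the at most $nm^n$ pairs $(x,a)$. With probability $1-o(1)$, every $x$ has at most $(2n+1)\gamma m$ actions $b$ with $x+e_b\in\mathcal E$.

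Call a round a *repeat* if its outcome occurred in a previous round that used an early entry. Let $q_t$ be the probability that round $t$ is a repeat, given the preceding play. On the event just described, $q_t\le(2n+1)\gamma$ for all $t$. So the expected number of repeats is
$$\mathbf E\sum_tq_t\le\big((2n+1)\gamma+o(1)\big)T.$$

Every round with outcome outside $\mathcal F(\mathcal H)$ uses an early entry. If such an outcome occurs $j\ge2$ times, it accounts for $j-1\ge j/2$ repeats, and we set its payoffs arbitrarily. If it occurs once, pay 1 for the action that $I$ used and 0 for all others. That round has $\ell_u=1$ unless a member also played $b_t$, an event of probability at most $n/m$.

Thus $\ell_u(x_t,b_t)\ge1-k/n$ in all but an expected fraction $(4n+3)\gamma+o(1)$ of the rounds. Letting $\gamma\to0$ completes the proof. □

### 3.3 Long horizons

After the last step of the staircase, the master may try to cancel the random fluctuations of the play. We find $\Omega(m^{n+1})$ fluctuations whose drift he cannot affect.

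**THEOREM 4.** *For every $n$ there are $c>0$ and $m_0$ such that, for all $m\ge m_0$ and all $T$,*
$$L(n,m,T)\ge c\min\Big\{1,\sqrt{m^{n+1}/T}\Big\}.$$

PROOF. Implicit constants depend only on $n$. Put $B=m^{n+1}$, $\gamma=1/(16n)$ and $C=4/\gamma^2$. It suffices to treat $T\ge CB$, since any smaller $T$ has a multiple in $[CB,2CB]$.

We first show that the master must spread his play. Let $N(x,b)$ count the rounds in which the pair $(x,b)$ is played, and let $N(x)=\sum_bN(x,b)$. Orthogonality of martingale increments gives $\mathbf E(N(x,b)-N(x)/m)^2\le\mathbf EN(x)/m$. There are at most $B$ pairs. By Cauchy–Schwarz and Markov's inequality, with probability at least $1/2$,
$$\sum_{x,b}|N(x,b)-N(x)/m|\le2\sqrt{BT}\le\gamma T.\tag{4}$$

Let $r=\lfloor\gamma T/B\rfloor$ and $\mathcal F=\{x+e_b:N(x,b)\ge r\}$. At most $\gamma T$ rounds have their outcome outside $\mathcal F$. Suppose that (4) holds and that
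$$|\mathcal F|<(\gamma m)^{n+1}/(n+1)!.\tag{5}$$
Lemma 2, with $k=n-1$ and $D=\gamma m$, gives a game with at most $2\gamma m$ exceptional actions per profile. By (4), they occur in at most $3\gamma T$ rounds. Hence $\Lambda\ge1/n-8\gamma=1/(2n)$.

If (5) has probability at least $3/4$, then $\mathbf E\Lambda\ge1/(8n)$ and we are done. Otherwise $\mathbf E|\mathcal F|=\Omega(B)$. Call a pair $(x,b)$ *simple* if its $n+1$ actions are distinct. Only $O(m^n)$ pairs are not simple. So the expected number of simple pairs with $N(x,b)\ge r$ is $\Omega(B)$.

We next construct the game. A *triangle* consists of a set $y$ of $n-1$ actions and a cyclically ordered triple of other actions. It has three outcomes, each consisting of $y$ and two actions of the triple. It has six pairs $(y+e_a,b)$, where $a\ne b$ belong to the triple. At its outcomes, the two actions of the triple play rock-paper-scissors. The winner gets 1, the loser gets 0, and everyone in $y$ gets $1/2$.

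By (2), the loss is $\pm(n+1)/(2n)$ at the six pairs, and zero at every other pair that produces one of the three outcomes. At each profile $y+e_a$ the two signs are equally likely. For a triangle $g$, the sum $W_g$ of these signs over the play is therefore a martingale with steps in $\{-1,0,1\}$.

Let $\mathcal G$ be a family of triangles with disjoint sets of outcomes. After the play, $I$ can reverse the order of any of them, and pay $1/2$ at all other outcomes. Thus
$$T\Lambda\ge\frac12\sum_{g\in\mathcal G}|W_g|.$$

There are $\Theta(m^{n+2})$ triangles, and each outcome belongs to $O(m)$ of them. A greedy choice gives $|\mathcal G|=\Theta(B)$. After a random relabeling of the actions, $\mathcal G$ contains any given simple pair with probability $\Omega(1)$. Hence some fixed relabeling satisfies $\sum_gq_g=\Omega(B)$, where $q_g$ is the probability that $W_g$ makes at least $r$ nonzero steps.

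Let $W'_g$ be $W_g$ stopped after $r$ nonzero steps. Then $\mathbf E(W'_g)^2\ge rq_g$. Completing it to a simple random walk of length $r$ shows that $\mathbf E(W'_g)^4\le3r^2$. By optional stopping and Hölder's inequality,
$$\mathbf E|W_g|\ge\mathbf E|W'_g|\ge\frac{(\mathbf E(W'_g)^2)^{3/2}}{(\mathbf E(W'_g)^4)^{1/2}}\ge q_g^{3/2}\sqrt{r/3}.$$
Convexity gives $\sum_gq_g^{3/2}=\Omega(B)$. Therefore $T\,\mathbf E\Lambda=\Omega(B\sqrt r)=\Omega(\sqrt{BT})$. □

## 4. SAFETY GUARANTEES FOR GROWING COALITIONS

Let $h(\lambda)$ denote the entropy of the Poisson distribution with mean $\lambda$.

**THEOREM 5.** *Let $n,m\to\infty$, and write $L=L(n,m,T)$.*

*(a) If $n/m\to0$ and $\ln T/(n\ln(m/n))\to\alpha\in[0,\infty)$, then $L\to\max\{0,1-\alpha\}$.*

*(b) Suppose that $n/m\to\lambda\in(0,\infty)$ and $(\ln T)/m\to R$. If $R>h(\lambda)$, then $L\to0$. If $R<h(\lambda)$, then $\liminf L>0$.*

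*(c) If $n/m\to\infty$ and $T^{1/m}\to\rho\in(1,\infty)$, then*
$$\frac1{\rho+1}\le\liminf L\le\limsup L\le\frac1{\lceil\rho\rceil-1}.$$

Before proving the theorem, we reduce the repeated game to a one-shot game in which the master may mix over only about $T$ profiles. We then reduce lower bounds in that game to a question about a single action.

### 4.1 Reduction to the one-shot game

**LEMMA 6.** *For every $\delta>0$ there is $C$ such that the following holds for all $n$ and all $m\ge2$. Suppose that for each $p$ there is a distribution $\pi_p$ on at most $N$ profiles with $\Delta(\pi_p,p)\le\epsilon$. Then $L(n,m,T)\le\epsilon+\delta$ for all $T\ge Nm^C$.*

PROOF. We choose integers $A\ge2$ and $d$ below. At an additional loss of at most $A^d/T$, assume that $A^d$ divides $T$. Split the rounds recursively into $A$ equal intervals, forming a tree of depth $d$.

Let $y_v$ be the empirical distribution of the actions of $I$ in interval $v$. If $v$ is the $j$th child of its parent, let $q_v$ be the average of $y$ over the first $j$ children. Let $p_v$ be the average over the first $j-1$ children, or the uniform distribution if $j=1$. Then $p_v$ is known when $v$ begins, and $\mathrm{TV}(p_v,q_v)\le1/j$.

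For the children of one node, indexed by $j$,
$$jH(q_j)-(j-1)H(q_{j-1})-H(y_j)=(j-1)\mathrm{KL}(q_{j-1}\|q_j)+\mathrm{KL}(y_j\|q_j).$$
Summing over $j$ bounds the average of $\mathrm{KL}(y_j\|q_j)$ by the entropy at the parent minus the average entropy at its children. These differences telescope over the levels. So for a uniform node $v$ at a uniform level in $\{1,\dots,d\}$, the average of $\mathrm{KL}(y_v\|q_v)$ is at most $(\ln m)/d$. By Pinsker's inequality, on every play the average of $\mathrm{TV}(y_v,p_v)$ is at most
$$\eta=\sqrt{(\ln m)/(2d)}+(1+\ln A)/A.$$

In each round, $M$ picks uniformly one of the $d$ non-root intervals $v$ containing it. He draws a profile from $\pi_{p_v}$ and assigns its actions to the members in random order.

Fix a member $i$. We use vectors indexed by payoff entries $(a,s)$. Let $\xi_{v,t}=e_{(b_t,s_t)}-e_{(a_{i,t},s_t)}$ if $v$ is picked in round $t$, and let $\xi_{v,t}=0$ otherwise. Her total shortfall in game $u$ is $\langle u,\sum_{v,t}\xi_{v,t}\rangle$. Let $\bar\xi_{v,t}$ be the expectation of $\xi_{v,t}$ given the past and $b_t$. For every $u$,
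$$\Big\langle u,\sum_{v,t}\bar\xi_{v,t}\Big\rangle\le\sum_v\frac{|v|}{d}\,\Delta(\pi_{p_v},y_v)\le(\epsilon+2\eta)T.$$

Once $v$ begins, the martingale differences $\xi_{v,t}-\bar\xi_{v,t}$ are confined to a known set of at most $Nm^2$ coordinates. Each has expected squared Euclidean norm at most $2/d$. Their sum over $t\in v$ thus has expected $\ell_1$ norm at most $\sqrt{2Nm^2|v|/d}$. There are at most $2A^d$ intervals, of total length $dT$. By Cauchy–Schwarz, the loss is at most
$$\epsilon+2\eta+2m\sqrt{NA^d/T}.$$
Choose $A=O_\delta(1)$ and $d=O_\delta(\ln m)$ so that $\eta\le\delta/4$. Then $A^d=m^{O_\delta(1)}$, and the lemma follows. □

The converse must account for adaptivity, since later profiles depend on earlier actions of $I$. We show that the information needed from the future has a short description.

**LEMMA 7.** *As $n,m\to\infty$, uniformly in $T$,*
$$L(n,m,T)\ge\min\{\Delta(\pi):|\mathrm{supp}\,\pi|\le T\}-o(1).$$

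PROOF. Fix an integer $K\ge2$. Let $N(x)$ be the number of uses of profile $x$, and let $\hat\pi=N/T$. Call a profile *frequent* if $N(x)\ge K$, and an outcome *popular* if it occurs at least $K^2$ times. Let $N'(x)=N(x)$ for frequent profiles and $N'(x)=0$ for the others.

Put $w(s)=\frac1m\sum_{b:s_b>0}N(s-e_b)$, so that $\sum_sw(s)=T$. By (2),
$$\sum_t\frac1m\sum_b\ell_u(x_t,b)=\frac{n+1}{n}\sum_s\sum_{b:s_b>0}u(b,s)\Big[\frac{N(s-e_b)}m-\frac{w(s)s_b}{n+1}\Big].\tag{6}$$
The maximum of (6) is $T\Delta(\hat\pi)$. It is attained by paying 1 when the bracket is positive and 0 otherwise.

Define $u$ in this way, except that at popular outcomes we evaluate the bracket with $N'$ and $\lfloor w(s)\rfloor$ in place of $N$ and $w(s)$. At each such outcome this changes the brackets by at most $K+1$ in total. There are at most $T/K^2$ popular outcomes, so (6) is at least $T\Delta(\hat\pi)-4T/K$.

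Define $\psi_t:[m]\to[-1,1]$ as follows. If $s=x_t+e_b$ is popular and occurred before round $t$, let $\psi_t(b)$ be
$$\frac{n+1}{n}\Big(u(b,s)-\frac{\lfloor K\bar u(s)\rfloor}{K}\Big),$$
truncated to $[-1,1]$. Otherwise let $\psi_t(b)=1$. We always have $\psi_t(b)\ge\ell_u(x_t,b)$. In the first case the difference is at most $2/K$.

The *summary* of a play records:

- the first round of each frequent profile $x$, together with $N(x)$;
- the first round of each popular outcome $s$, together with $\lfloor w(s)\rfloor$ and $\lfloor K\bar u(s)\rfloor$.

It does not name any profile or outcome. If rounds are recorded by their successive differences, it consists of five lists. Each has at most $J=\lfloor T/K\rfloor$ nonnegative integer entries, with sum at most $T$. The number of summaries is therefore at most
$$\binom{T+J+1}{J}^5=\exp\big(O(T\ln K/K)\big).$$

Given the summary, $\psi_t$ can be computed from the first $t-1$ rounds and $x_t$. One looks up the first occurrence of $x_t$, and that of each previously seen outcome $x_t+e_b$. For any fixed summary, this rule defines functions into $[-1,1]$ on every play, and they are determined before $b_t$ is drawn. Applying (3) over all summaries gives
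$$\mathbf E\,\frac1T\sum_t\psi_t(b_t)\ge\mathbf E\Delta(\hat\pi)-O\big(\sqrt{\ln K/K}\big).\tag{7}$$

It remains to realize these values by a game $u'$. Let $u'=u$ at popular outcomes. Call round $t$ *crowded* if more than $n/K^3$ members play $b_t$. This has probability at most $K^3/m$. At an unpopular outcome $s$, pay 1 for the actions that $I$ used in uncrowded rounds with outcome $s$, and pay 0 for the others.

Fewer than $K^2$ actions are paid at such an outcome, and each has multiplicity at most $n/K^3+1$. So an uncrowded round with an unpopular outcome has $\ell_{u'}\ge1-1/K-K^2/n$. Consequently,
$$\ell_{u'}(x_t,b_t)\ge\psi_t(b_t)-2/K-K^2/n,$$
except in crowded rounds and in the at most $T/K^2$ first occurrences of popular outcomes. With (7), this yields
$$\mathbf E\Lambda\ge\mathbf E\Delta(\hat\pi)-O\big(\sqrt{\ln K/K}+K^2/n+K^3/m\big).$$
The support of $\hat\pi$ has size at most $T$. Let $K\to\infty$ slowly. □

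### 4.2 Reduction to a single action

Suppose that $Z$ members use a typical action, where $\mathbf EZ=\mu$. The action of $I$ then has multiplicity $Z+1$. The action of a random member has multiplicity distributed as $Z$ reweighted by $Z/\mu$. The next lemma shows that a safe master must make these distributions close, even after a conditioning that leaves only $H(\pi)/m$ entropy.

**LEMMA 8.** *Fix $R,\mu_0>0$. Suppose that $\mu=n/m\ge\mu_0$ and $H(\pi)\le Rm$. There is a random distribution $F$ on the nonnegative integers such that, if $Z$ is drawn from $F$, then $\mathbf EZ=\mu$, $\mathbf EH(F)\le R$, and*
$$\theta:=\mathbf E\sum_{z\ge1}\Big(F(z-1)-\frac z\mu F(z)\Big)_+\le\Delta(\pi)+o(1).$$
*The error tends to zero as $m\to\infty$, uniformly in $n$ and $\pi$.*

PROOF. Draw $X\sim\pi$ and uniform actions $a,b$, all independently, and let $S=X+e_b$. Write $X_{<j}$ for the first $j-1$ coordinates of $X$. Let $f_{j,y}$ be the law of $X_j$ given $X_{<j}=y$, and let $g_{j,y}$ be the law of $S_j$ given $S_{<j}=y$. Put
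$$Z=X_a,\qquad F=f_{a,X_{<a}},\qquad G=g_{a,S_{<a}},\qquad G'=g_{a,X_{<a}}.$$
Given $F$, the variable $Z$ has law $F$. Also $\mathbf EZ=\mu$, and the chain rule gives $\mathbf EH(F)=H(\pi)/m\le R$.

Writing MI for mutual information, we have
$$\sum_j\mathrm{MI}(S_j;b\mid S_{<j})=\mathrm{MI}(S;b)\le\ln m.$$
Given $S_{<j}$ and a value $b\ne j$, the law of $S_j$ is $f_{j,X_{<j}}$. Hence $\mathbf E[\mathbf 1_{a\ne b}\,\mathrm{KL}(F\|G)]\le(\ln m)/m$, and Pinsker's inequality gives $\mathbf E\,\mathrm{TV}(F,G)=o(1)$. Since $G=G'$ whenever $b\ge a$, we get $\mathbf E[(1-a/m)\mathrm{TV}(F,G')]=o(1)$. As $a$ is uniform, also $\mathbf E\,\mathrm{TV}(F,G')=o(1)$.

Fix $K\ge2$ and write $c_z(f)=f(z-1)-zf(z)/\mu$, with $f(-1)=0$. For $z\le K\mu+1$, let $\phi(f,z)$ be $K^2c_z(f)$ truncated to $[0,1]$. For larger $z$, let it be 0. Both $\phi(f,z)$ and $(z/\mu)\phi(f,z)$ are bounded and Lipschitz in $f$ with respect to TV, with constants depending only on $K$ and $\mu_0$.

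Consider the game $u(j,s)=\phi(g_{j,s_{<j}},s_j)$, with payoff 0 where this is undefined. The expected payoff of $I$ is $\mathbf E\phi(G',Z+1)$. The expected average payoff of the members is $\mathbf E[(Z/\mu)\phi(G,S_a)]$. Here $S_a=Z$ unless $a=b$, and the integrand is at most $K+1/\mu_0$. Replacing $G$ and $G'$ by $F$ gives
$$\Delta(\pi)\ge\mathbf E\sum_z\phi(F,z)c_z(F)-o(1).$$

Each summand is nonnegative. It equals $(c_z(F))_+$ unless $z>K\mu+1$ or $0<c_z(F)<K^{-2}$. The first case costs at most $\Pr[Z>K\mu]\le1/K$. The second costs at most
$$\mathbf E\sum_z\min\{K^{-2},F(z)\}\le\frac1K+\Pr\Big[F(Z)<\frac1K\Big]\le\frac1K+\frac R{\ln K}.$$
Let $K\to\infty$ slowly. □

We record two consequences. Since $\mathbf E\sum_zc_z(F)=0$,
$$\mathbf E\sum_z|c_z(F)|=2\theta.\tag{8}$$
Also, every function $\varphi$ with values in $[0,1]$, which may depend on $F$, satisfies
$$\mathbf E\Big[\varphi(Z+1)-\frac Z\mu\varphi(Z)\Big]\le\theta.\tag{9}$$

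### 4.3 Fewer members than actions

PROOF OF THEOREM 5(a). Put $V=n\ln(m/n)$, and note that $\ln m=o(V)$.

The upper bound is trivial if $\alpha=0$. Otherwise fix $0<\beta<\min\{\alpha,1\}$ and let $k=\lfloor\beta n\rfloor$. Given $p$, let $k$ members draw independently from $p$ while the others play action 1. Then $\Delta\le1-k/n$, and the support has size at most $\binom{m+k-1}{k}=e^{(\beta+o(1))V}$. Lemma 6 gives $\limsup L\le1-\beta$. Let $\beta$ increase to $\min\{\alpha,1\}$.

The lower bound is trivial if $\alpha\ge1$. Otherwise fix $\alpha<\beta<1$ and $\gamma>0$, and again let $k=\lfloor\beta n\rfloor$. A distribution $\pi$ on at most $T$ profiles produces at most $Tm=e^{(\alpha+o(1))V}$ outcomes. On the other hand, $(\gamma m)^{k+2}/(k+2)!=e^{(\beta+o(1))V}$. Lemma 2 therefore gives $\Delta(\pi)\ge1-\beta-2\gamma-o(1)$. Apply Lemma 7, and let $\gamma\to0$ and $\beta\to\alpha$. □

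### 4.4 Comparable numbers of members and actions

PROOF OF THEOREM 5(b). Suppose first that $R<R'<h(\lambda)$ and that $L\to0$ along a subsequence. Lemmas 7 and 8 give random distributions $F$ with $\mathbf EH(F)\le R'$ and $\theta\to0$. By (8) and induction on $z$,
$$\mathbf E\,\big|F(z)-F(0)\lambda^z/z!\big|\to0\quad\text{for each }z.$$
Markov's inequality gives $\mathbf E\sum_{z>J}F(z)\le\mu/J$ for every $J$. Since $F$ has total mass 1, it follows that $F(z)\to e^{-\lambda}\lambda^z/z!$ in probability for each $z$. The terms of the entropy are continuous and nonnegative. Hence $\liminf\mathbf EH(F)\ge h(\lambda)$, a contradiction.

Now suppose that $h(\lambda)<R'<R$. We need two facts about a Poisson variable $Y_\nu$ with mean $\nu$ and mass function $P_\nu$.

First, the continuous function $h$ is concave. Indeed, for independent variables,
$$h(\nu+\tau)-h(\nu)=\mathrm{MI}(Y_\tau;Y_\nu+Y_\tau),$$
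and this is nonincreasing in $\nu$ by data processing.

Second, $\ln P_\nu(Y_\nu)$ has variance at most 1. To see this, use the Poisson Poincaré inequality $\mathrm{Var}\,g(Y_\nu)\le\nu\,\mathbf E(g(Y_\nu+1)-g(Y_\nu))^2$, valid for square-integrable $g$ (see [9]). Since $\ln^2t\le t-2+1/t$, the variance is at most
$$\nu\,\mathbf E\ln^2\frac{Y_\nu+1}{\nu}\le(\nu+1)-2\nu+\nu(1-e^{-\nu})\le1.$$

Given $p$, let $Y$ have independent Poisson coordinates with means $np_a$, and let $P$ be its mass function. Then $\ln(1/P(Y))$ has mean at most $m\,h(n/m)$ and variance at most $m$. The set $\mathcal X=\{x:P(x)\ge e^{-R'm}\}$ has at most $e^{R'm}$ elements. By Chebyshev's inequality, $\Pr[Y\notin\mathcal X]=O(1/m)$, uniformly in $p$.

The event $\sum_aY_a=n$ has probability $\Theta(n^{-1/2})$. Conditioned on it, $Y$ is the profile of $n$ independent draws from $p$. This distribution has $\Delta=0$, and it gives $\mathcal X$ probability $1-O(\sqrt n/m)=1-o(1)$. Condition it on $\mathcal X$ and apply Lemma 6. □

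### 4.5 More members than actions

In this regime independent sampling uses too many profiles. Instead, the master keeps almost every count in a short window. For the lower bound, $I$ rewards an action according to the rank of its count.

PROOF OF THEOREM 5(c). *Lower bound.* Fix $R>\ln\rho$. Lemmas 7 and 8 give $F$ and $Z$ with $\mathbf EH(F)\le R$ and $\theta\le L+o(1)$. Here $\mu=n/m\to\infty$.

Partition the integers into blocks of length $J=\lfloor\sqrt\mu\rfloor$, with an independent uniform offset. Condition on $F$, the offset, and the block containing $Z$. Let $\kappa$ be the conditional mean of $Z/\mu$. Let $c$ be the probability that two independent draws from the conditional law of $Z$ coincide. Then
$$\mathbf E\kappa=1,\qquad|Z/\mu-\kappa|\le J/\mu=o(1),\qquad\mathbf E\ln(1/c)\le R.$$
The last inequality holds because $\ln(1/c)$ is at most the entropy of the conditional law. Also, $Z$ and $Z+1$ lie in the same block with probability $1-1/J$.

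We apply (9) twice for each offset, and average. Both test functions are zero on blocks of $F$-mass zero. First let $\varphi$ be the indicator of the blocks with $\kappa<1$. This gives
$$\mathbf E(1-\kappa)_+\le\theta+o(1).$$
Next let $\varphi(z)$ be the probability that a draw from $F$, conditioned on the block of $z$, is smaller than $z$. Of two independent draws, the first is smaller than the second with probability $(1-c)/2$, and is at most the second with probability $(1+c)/2$. Hence
$$\theta+o(1)\ge\mathbf E\Big[\frac{1+c}2-\kappa\,\frac{1-c}2\Big]=\mathbf E\Big[\frac{1+\kappa}2\,c\Big].$$

Since $(1+\kappa)/2\ge2^{-(1-\kappa)_+}$, Jensen's inequality shows that the right side is at least $2^{-\theta-o(1)}e^{-R}$. Letting $R\to\ln\rho$, we find that $\epsilon=\liminf L$ satisfies $\epsilon2^\epsilon\ge1/\rho$. Finally, $2^\epsilon(1-\epsilon)\le1$ gives $\rho\epsilon\ge1-\epsilon$, as required.

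*Upper bound.* Put $w=\lceil\rho\rceil-1$. Fix a small $\eta>0$ with $W=\lceil1/\eta\rceil\ge w$. Given $p$, call an action $a<m$ *large* if $p_a>m^{-1/2}$, and *small* otherwise. Draw independent variables $Z_a$, for $a<m$, with the following laws $f_a$.

- For large $a$, the variable $Z_a$ is uniform on $\{0,\dots,W-1\}$.
- For small $a$, it is uniform on $\{0,\dots,w-1\}$ with probability $1-\eta$, and uniform on $\{0,\dots,W-1\}$ otherwise.

Assign $X_a=\lfloor(n-Wm)p_a\rfloor+Z_a$ members to each action $a<m$, and the remaining members to action $m$. This is a valid profile once $n\ge Wm$. Let $\pi_p$ be its law. All error terms below are uniform in $p$.

Every coordinate satisfies $X_a\ge(n-Wm)p_a-1$, so $\mathrm{TV}(X/n,p)\le(W+1)m/n=o(1)$. At a cost of $o(1)$, we may therefore treat the action of a random member as a draw from $p$ that is independent of the outcome.

Let $\nu$ be the law of $Z=(Z_a)_{a<m}$. For $b<m$ let $\nu_b$ be the law of $Z+e_b$, and let $\nu_m=\nu$. Put $\sigma=\sum_bp_b\nu_b$. The shifted vector determines the outcome, so
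$$\Delta(\pi_p,p)\le\sum_bp_b\mathrm{TV}(\nu_b,\sigma)+o(1)\le\frac1w+\mathrm{TV}(\nu,\sigma)+o(1).$$
Here we used that a unit shift moves a uniform distribution on at least $w$ consecutive integers by at most $1/w$ in TV.

Let $r_b=f_b(Z_b-1)/f_b(Z_b)$ for $b<m$, and let $r_m=1$. Then
$$\mathrm{TV}(\nu,\sigma)=\mathbf E\Big(1-\sum_bp_br_b\Big)_+.$$
For large $b$ we have $\mathbf E|1-r_b|=1/W\le\eta$. For small $b$, the $r_b$ are independent, lie in $[0,W/\eta]$, and have mean $1-\eta/W$. Their weighted sum has variance at most $(W/\eta)^2m^{-1/2}$. Thus $\mathrm{TV}(\nu,\sigma)\le\eta+o(1)$.

There are at most $\sqrt m$ large actions. So with probability $1-o(1)$, at most $2\eta m$ coordinates have $Z_a\ge w$. Conditioning on this event changes $\Delta$ by $o(1)$ and leaves at most
$$\Big[w\,\big(eW/(2\eta)\big)^{2\eta}\Big]^m$$
profiles. As $\eta\to0$, the bracket tends to $w<\rho$. Lemma 6 therefore gives $\limsup L\le1/w+\eta$ for every sufficiently small $\eta$. □

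## 5. CONCLUSION

We asked how long a master who sees no payoffs must play in order to protect his coalition. When the number of actions is large, there are two main answers.

- For a coalition of fixed size, the guarantee of [2] is optimal up to a constant factor once it is nontrivial. Before that, the optimal loss falls in steps of exactly $1/n$, one for each factor of $m$ in the horizon.
- When $n$ is proportional to $m$, the Poisson entropy determines the horizon needed for vanishing loss. When $n/m\to\infty$, the optimal loss after $\rho^m$ rounds is asymptotically $1/\rho+O(1/\rho^2)$, whatever the size of the coalition.

We have not determined the limiting loss at the steps of the staircase, or its exact value below the Poisson threshold. The case of fixed $m$ and growing $n$ also remains open.

## 6. REFERENCES

[1] D. Ablin and A. Cohen. Playing Markov games without observing payoffs. arXiv:2509.00179, 2025.

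[2] Y. Azar, U. Feige, M. Feldman and M. Tennenholtz. Mastering multi-player games. *AAMAS*, 2012.

[3] A. Blum and M. Dutz. Winning without observing payoffs: Exploiting behavioral biases to win nearly every round. arXiv:2404.00150, 2024.

[4] L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 3:534–545, 1975.

[5] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

[6] M. Feldman, A. Kalai and M. Tennenholtz. Playing games without observing payoffs. *Innovations in Computer Science*, 106–110, 2010.

[7] M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.

[8] J. Ge, Y. Wang, W. Li and C. Jin. Securing equal share: A principled approach for learning multiplayer symmetric games. arXiv:2406.04201, 2024.

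[9] C. A. J. Klaassen. On an inequality of Chernoff. *Annals of Probability*, 13:966–974, 1985.

[10] B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.

[11] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
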